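# On the Dual Stepsize and the Oracle Complexity of a Riemannian Inexact Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the dual stepsize affects the oracle complexity of the Riemannian inexact augmented Lagrangian (RiAL) method for minimizing $f+h\circ\mathcal A$ over a manifold. Stationarity is measured by the proximal linear step. The convex Lipschitz function $h$ has $\nu$-Hölder subgradients, where $\nu\in[0,1]$ and $\nu=0$ is no restriction. Let $\kappa=(1-\nu)/(1+\nu)$, let $\sigma$ be the penalty parameter, and let the primal stepsizes be of the usual order $1/\sigma$. A dual stepsize of $\sigma^\theta$ per gradient step gives complexity $\Theta(\varepsilon^{-2-2\kappa/(1+\theta)})$, while damping that confines the multipliers to a prescribed ball gives $\Theta(\varepsilon^{-3-\kappa})$. The classical stepsize $\theta=1$ attains the order $\varepsilon^{-2-\kappa}$, which we prove optimal among all deterministic first-order algorithms. For general nonsmooth $h$, the classical and damped updates therefore have complexities $\Theta(\varepsilon^{-3})$ and $\Theta(\varepsilon^{-4})$.

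## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathcal M}\ \{\Phi(x):=f(x)+h(\mathcal A(x))\}.\tag{1.1}$$
Here $\mathcal M$ is an embedded submanifold of a Euclidean space $\mathcal E_1$, the maps $f:\mathcal E_1\to\mathbb R$ and $\mathcal A:\mathcal E_1\to\mathcal E_2$ are continuously differentiable, and $h$ is a convex Lipschitz function on a Euclidean space $\mathcal E_2$. Sparse principal component analysis and sparse canonical correlation analysis are standard examples [6, 17].

A Riemannian augmented Lagrangian (AL) method alternates between Riemannian gradient descent (RGD) on the AL function and an update of the multiplier. The classical dual stepsize equals the penalty parameter $\sigma$. Deng et al. [7] damped this stepsize and showed that the resulting method, ManIAL, reaches an $\varepsilon$-KKT point with $\mathcal O(\varepsilon^{-3})$ oracle calls. The same order holds for a damped ADMM [8] and for smoothing without multipliers [2]. Xu, Jiang, Liu, and So [17] obtained it for the RiAL method with the classical stepsize, and found this method several times faster than ManIAL in experiments.

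Later work lowered the exponent by changing the method or the assumptions. In Euclidean space, Li et al. [11] obtain $\mathcal O(\varepsilon^{-5/2})$ using regularization and dual extrapolation. They also prove lower bounds for linearized AL methods with constant parameters. Si et al. [13] obtain $\mathcal O(\varepsilon^{-2})$ under a compatibility condition between $\mathcal M$ and $h$.

Proximal methods use a more demanding criterion, namely that the proximal linear step has length at most $\varepsilon$ [6, 10]. We call such points $\varepsilon$-stationary. The best bound we know for this criterion is $\mathcal O(\varepsilon^{-3})$, for a double-loop method with an accelerated subproblem solver [21]. In smooth nonconvex-concave minimax optimization, the corresponding order $\varepsilon^{-3}$ is optimal [12, 16, 20]. To our knowledge, none of these results separates the classical dual stepsize from a damped one. We therefore ask: *how does the oracle complexity of the RiAL method depend on its dual stepsize?*

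**Table 1.** Complexity of finding an $\varepsilon$-stationary point when $h$ has $\nu$-Hölder subgradients and $\kappa=\frac{1-\nu}{1+\nu}$. The first four rows refer to the best choice of the remaining parameters, with nondecreasing penalties and RGD stepsizes $\mathcal O(1/\sigma)$.

| Dual update | General $h$ ($\nu=0$) | $\nu\in[0,1]$ |
|---|---|---|
| Confined to a prescribed ball, as in [7], or absent | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-3-\kappa})$ |
| Classical, once per geometric increase of $\sigma$, as in [17] | $\Omega(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-2-2\kappa})$ |
| Stepsize $\sigma^\theta$ per RGD step, $0\le\theta\le1$ | $\Theta(\varepsilon^{-2-2/(1+\theta)})$ | $\Theta(\varepsilon^{-2-2\kappa/(1+\theta)})$ |
| Classical, after every RGD step | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-2-\kappa})$ |
| Any deterministic algorithm | $\Omega(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-2-\kappa})$ |

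We answer this question by proving all entries of Table 1. The main estimate says that a dual step of size $\beta$, taken every $m$ RGD steps, produces an effective penalty of order $\sigma\beta/m$. A frequent classical update thus makes $\sigma$ act like $\sigma^2$, while the primal stepsize remains of order $1/\sigma$. This makes the RiAL method optimal without momentum, proximal terms, dual regularization, or a constraint qualification. For $0<\nu<1$, the optimal exponent $(3+\nu)/(1+\nu)$ is smaller than both the exponent $3$ of [17, 21] and the exponent $(1+\nu)/\nu$ of gradient descent [18].

## 2 Notation and Preliminaries

We write $P_x$ for the orthogonal projection onto the tangent space $\mathrm T_x\mathcal M$, so that $\operatorname{grad}f(x)=P_x\nabla f(x)$. We fix a globally defined retraction $\mathrm R_x:\mathrm T_x\mathcal M\to\mathcal M$.

Let $h$ be convex and $L_h$-Lipschitz. For $\sigma>0$ and $z\in\mathcal E_2$, put
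$$\psi_{\sigma,z}(a):=\min_y\Big\{h(y)+\langle z,a-y\rangle+\frac\sigma2\|a-y\|^2\Big\}\le h(a).$$
This is a shifted Moreau envelope, and the minimum is attained at $y=\operatorname{prox}_{h/\sigma}(a+z/\sigma)$. It is convex and $L_h$-Lipschitz, and its gradient
$$\nabla\psi_{\sigma,z}(a)=z+\sigma(a-y)\in\partial h(y)\tag{2.1}$$
is $\sigma$-Lipschitz [1, Chapter 6].

We say that $h$ has $\nu$-Hölder subgradients if, for some $H>0$,
$$\|w-w'\|\le H\|y-y'\|^\nu\qquad\text{for all }w\in\partial h(y),\ w'\in\partial h(y').\tag{2.2}$$
For $\nu=0$ the right side is read as $H$, and (2.2) always holds with $H=2L_h$. The Huber function has $\nu=1$. The penalty $\sum_i|y_i|^{1+\nu}$, with each term continued linearly outside an interval, covers the intermediate cases. Throughout, $\kappa:=(1-\nu)/(1+\nu)$. By convexity, (2.2) implies
$$h(y')-h(y)-\langle w,y'-y\rangle\le H\|y'-y\|^{1+\nu}\qquad(w\in\partial h(y)).\tag{2.3}$$

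Following the inexact smoothness idea of Devolder, Glineur, and Nesterov [9], define for $S>0$
$$\delta_h(S):=\sup_{y,\,y',\,w\in\partial h(y)}\Big\{h(y')-h(y)-\langle w,y'-y\rangle-\frac S2\|y'-y\|^2\Big\}\ge0.$$

**Lemma 2.1.** (i) We have $\delta_h(S)\le2L_h^2/S$. If (2.2) holds, $\eta>0$, and $S\ge2H\eta^{-2\kappa}$, then $\delta_h(S)\le H\eta^2$.

(ii) For $w\in\partial h(y)$ and $\bar w\in\partial h(\bar a)$,
$$h(y)\ge h(\bar a)+\langle\bar w,y-\bar a\rangle+\frac{\|w-\bar w\|^2}{2S}-\delta_h(S).$$

*Proof.* (i) Put $t=\|y'-y\|$. The expression in braces is at most $2L_ht-St^2/2\le 2L_h^2/S$. By (2.3), it is also at most $Ht^{1+\nu}-St^2/2$. For $S\ge2H\eta^{-2\kappa}$, this can be positive only if $\nu<1$ and $t^{1+\nu}<\eta^2$.

(ii) Take $y'=y-(w-\bar w)/S$ in
$$h(\bar a)+\langle\bar w,y'-\bar a\rangle\le h(y')\le h(y)+\langle w,y'-y\rangle+\tfrac S2\|y'-y\|^2+\delta_h(S).\qquad\square$$

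## 3 The RiAL Method with a General Dual Stepsize and Its Oracle Complexity

### 3.1 The Method

Introduce the constraint $\mathcal A(x)=y$ in (1.1) and minimize the AL function over $y$. With penalty $\sigma_k$ and multiplier $z_k$, this leaves
$$\mathcal L_k(x):=f(x)+\psi_{\sigma_k,z_k}(\mathcal A(x)).$$

> **Algorithm 1.** Input $x_1\in\mathcal M$ and $z_1=0$. For $k=1,2,\dots$, choose a penalty $\sigma_k>0$, a dual stepsize $\beta_k\in[0,\sigma_k]$, and an integer $m_k\ge0$.
>
> 1. Starting from $x_{k,0}=x_k$, take $m_k$ RGD steps $x_{k,t+1}=\mathrm R_{x_{k,t}}(-\zeta_{k,t}\operatorname{grad}\mathcal L_k(x_{k,t}))$, and set $x_{k+1}=x_{k,m_k}$.
> 2. Set $y_{k+1}=\operatorname{prox}_{h/\sigma_k}(\mathcal A(x_{k+1})+z_k/\sigma_k)$.
> 3. Set $z_{k+1}=z_k+\beta_k(\mathcal A(x_{k+1})-y_{k+1})$.

The method of [17] uses $\beta_k=\sigma_k=\sigma_1b^{k-1}$ with $b>1$, and determines $m_k$ by a gradient test. ManIAL [7] chooses $\beta_k\le\beta_0$ so that
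$$\|z_{k+1}-z_k\|\le\frac{\beta_0\|\mathcal A(x_1)-y_1\|\log^22}{(k+1)^2\log(k+2)},$$
where $\beta_0$ and $y_1$ are inputs. Its multipliers therefore stay in the ball of radius $\beta_0\|\mathcal A(x_1)-y_1\|$, whatever $h$ is.

### 3.2 Oracle Complexity

We use the first-order oracle of [17]. Given $(x,y,\lambda)$, it returns $f(x)$, $\nabla f(x)$, $\mathcal A(x)$, $\nabla\mathcal A(x)$, and $\operatorname{prox}_{\lambda h}(y)$. For $x\in\mathcal M$, let
$$\ell_x(d):=f(x)+\langle\nabla f(x),d\rangle+h(\mathcal A(x)+\nabla\mathcal A(x)d),\qquad d_\lambda(x):=\arg\min_{d\in\mathrm T_x\mathcal M}\Big\{\ell_x(d)+\frac{\|d\|^2}{2\lambda}\Big\}.$$

**Definition 3.1.** A point $x\in\mathcal M$ is *$\varepsilon$-stationary* if $G(x):=\|d_1(x)\|\le\varepsilon$. It is an *$\varepsilon$-KKT point* if, for some $y$ and $z\in\partial h(y)$, both residuals
$$r_1=\|P_x(\nabla f(x)+\nabla\mathcal A(x)^\top z)\|,\qquad r_2=\|\mathcal A(x)-y\|$$
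are at most $\varepsilon$.

The first notion is used in [6, 21] and the second in [7, 17]. Optimality of $d=d_\lambda(x)$ gives
$$\ell_x(v)\ge\ell_x(d)+\langle d,d-v\rangle/\lambda\qquad(v\in\mathrm T_x\mathcal M).\tag{3.1}$$
Adding (3.1) for the parameters $1$ and $\lambda$, each tested at the other minimizer, and using the Cauchy–Schwarz inequality yields $(\|d_1\|-\|d_\lambda\|)(\|d_1\|-\|d_\lambda\|/\lambda)\le0$. Hence
$$G(x)\le\|d_\lambda(x)\|/\lambda\qquad(0<\lambda\le1).\tag{3.2}$$

**Proposition 3.1.** An $\varepsilon$-stationary point $x$ is a $\max\{1,\|\nabla\mathcal A(x)\|\}\varepsilon$-KKT point. Conversely, under (2.2), any $y$ and $z\in\partial h(y)$ satisfy $G(x)^2\le r_1^2+2Hr_2^{1+\nu}$.

*Proof.* Let $d=d_1(x)$. For the first claim, take $y=\mathcal A(x)+\nabla\mathcal A(x)d$ and use the optimality condition for $d$. For the second, bound $\ell_x(0)$ from above by (2.3), and bound $\ell_x(d)$ from below by the subgradient inequality at $y$. With (3.1), this gives $\|d\|^2\le\ell_x(0)-\ell_x(d)\le r_1\|d\|+Hr_2^{1+\nu}$. Young's inequality completes the proof. $\square$

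**Assumption 3.1.** The function $h$ is convex and $L_h$-Lipschitz, and $\Phi^*:=\inf_{\mathcal M}\Phi>-\infty$. There are constants $L_f,L_{\mathcal A},\rho_f,\rho_{\mathcal A},\alpha_2\ge0$ and $\alpha_1\ge1$ such that, for all $x,u\in\mathcal M$ and $v\in\mathrm T_x\mathcal M$:

(i) $|f(u)-f(x)-\langle\nabla f(x),P_x(u-x)\rangle|\le\frac{L_f}2\|u-x\|^2$ and $\|\nabla f(x)\|\le\rho_f$;

(ii) $\|\mathcal A(u)-\mathcal A(x)-\nabla\mathcal A(x)P_x(u-x)\|\le\frac{L_{\mathcal A}}2\|u-x\|^2$ and $\|\nabla\mathcal A(x)\|\le\rho_{\mathcal A}$;

(iii) $\|\mathrm R_x(v)-x\|\le\alpha_1\|v\|$ and $\|\mathrm R_x(v)-x-v\|\le\alpha_2\|v\|^2$.

Suppose that $\mathcal M$ is compact and that $\nabla f$ and $\nabla\mathcal A$ are Lipschitz on its convex hull. Then (i) and (ii) hold because $\|(I-P_x)(u-x)\|=\mathcal O(\|u-x\|^2)$ uniformly on $\mathcal M$, and (iii) holds by [3, Appendix B]. Set
$$B:=\rho_f+L_h\rho_{\mathcal A},\qquad\rho_0:=L_f+L_hL_{\mathcal A},\qquad\rho:=\max\{1,\ 2\rho_0,\ \alpha_1^2\rho_0+2\alpha_2B\}.$$

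Our proof adapts the ergodic analysis of convex primal-dual methods [5] to a moving average. An exponential average also appears in the method of Zhang and Luo [19], where it is a proximal center. Here it does not enter the iteration.

Averages of iterates leave the manifold, so we compare the iterates with probability measures on it. For a finitely supported probability measure $\mu$ on $\mathcal M$ and $u\sim\mu$, write
$$\bar\mu:=\mathbb E\,u,\qquad\Phi(\mu):=\mathbb E f(u)+h(\mathbb E\,\mathcal A(u)),\qquad Q_\mu(x):=\mathbb E\|u-x\|^2\ge\|\bar\mu-x\|^2.$$

**Lemma 3.1.** Suppose that Assumption 3.1 holds. Let $\varphi$ be convex and $L_h$-Lipschitz, and let $\ell_x^\varphi$ denote $\ell_x$ with $h$ replaced by $\varphi$. For $x\in\mathcal M$ and $v\in\mathrm T_x\mathcal M$,
$$\ell_x(P_x(\bar\mu-x))\le\Phi(\mu)+\tfrac\rho4Q_\mu(x),\tag{3.3}$$
$$f(\mathrm R_x(v))+\varphi(\mathcal A(\mathrm R_x(v)))\le\ell^\varphi_x(v)+\tfrac\rho2\|v\|^2.\tag{3.4}$$

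*Proof.* Averaging (i) and (ii) over $u\sim\mu$ and using the Lipschitz continuity of $h$ gives (3.3). By (i)–(iii), the left side of (3.4) is at most $\ell_x^\varphi(P_x(\mathrm R_x(v)-x))+\frac12\rho_0\alpha_1^2\|v\|^2$. Now use that $\ell_x^\varphi$ is $B$-Lipschitz and that $\|P_x(\mathrm R_x(v)-x)-v\|\le\alpha_2\|v\|^2$. $\square$

Through Theorem 3.1, Assumption 3.1 is in force and Algorithm 1 uses constant parameters satisfying
$$m\ge1,\qquad0<\beta\le\sigma,\qquad0<\zeta\le\min\Big\{\frac1{2(\sigma\rho_{\mathcal A}^2+\rho)},\ \frac\beta{16\rho m\sigma}\Big\}.\tag{3.5}$$
Define the *effective penalty* $S$ and four auxiliary quantities by
$$S:=\frac\beta{8\rho m\zeta},\quad\delta:=\delta_h(S),\quad\Delta:=\Phi(x_1)-\Phi^*+\frac{3L_h^2}S,\quad\tau:=\frac{(1+\rho\zeta)^m-1}\rho,\quad\omega:=2\rho\tau.$$
Condition (3.5) gives $\rho m\zeta\le1/16$ and $S\ge2\sigma$. Therefore
$$2\rho m\zeta\le\omega\le4\rho m\zeta\le\tfrac14,\qquad\omega(\sigma+S)\le\beta.\tag{3.6}$$

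We first describe the effect of one inner loop.

**Lemma 3.2.** For every $k$ and every finitely supported probability measure $\mu$ on $\mathcal M$,
$$\omega\big(\mathcal L_k(x_{k+1})-\Phi(\mu)\big)\le\rho\big((1+\tfrac\omega2)Q_\mu(x_k)-Q_\mu(x_{k+1})\big).\tag{3.7}$$

*Proof.* Consider one step $x^+=\mathrm R_x(-\zeta g)$, where $g=\operatorname{grad}\mathcal L_k(x)$ satisfies $\|g\|\le B$. Let $\psi=\psi_{\sigma,z_k}$. By (3.4), the smoothness of $\psi$, and (3.5),
$$\mathcal L_k(x^+)\le\mathcal L_k(x)-\zeta\|g\|^2+\tfrac12(\sigma\rho_{\mathcal A}^2+\rho)\zeta^2\|g\|^2\le\mathcal L_k(x)-\tfrac34\zeta\|g\|^2.\tag{3.8}$$
The convexity of $\ell_x^\psi$, the inequality $\psi\le h$, and (3.3) give
$$\mathcal L_k(x)+\langle g,\bar\mu-x\rangle\le\ell_x^\psi(P_x(\bar\mu-x))\le\Phi(\mu)+\tfrac\rho4Q_\mu(x).\tag{3.9}$$

Write $x^+-x=-\zeta g+e$, so that $\|e\|\le\frac12\rho\zeta^2\|g\|\le\zeta\|g\|/32$. Then $\|x^+-x\|^2\le\frac54\zeta^2\|g\|^2$ and $2\|e\|\|x-\bar\mu\|\le\frac14\zeta^2\|g\|^2+\rho^2\zeta^2Q_\mu(x)$. Consequently,
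$$\begin{aligned}Q_\mu(x^+)-Q_\mu(x)&=2\langle x^+-x,x-\bar\mu\rangle+\|x^+-x\|^2\\&\le2\zeta\langle g,\bar\mu-x\rangle+\tfrac32\zeta^2\|g\|^2+\rho^2\zeta^2Q_\mu(x).\end{aligned}$$
Combining this with (3.8) and (3.9), we obtain
$$2\zeta\big(\mathcal L_k(x^+)-\Phi(\mu)\big)\le(1+\rho\zeta)Q_\mu(x)-Q_\mu(x^+).$$

By (3.8), we may replace $\mathcal L_k(x^+)$ on the left by $\mathcal L_k(x_{k+1})$. Multiply the inequality for the step ending at $x_{k,t}$ by $(1+\rho\zeta)^{m-t}$, and sum over $t=1,\dots,m$. The result is
$$2\tau\big(\mathcal L_k(x_{k+1})-\Phi(\mu)\big)\le(1+\rho\tau)Q_\mu(x_k)-Q_\mu(x_{k+1}).$$
Multiplication by $\rho$ gives (3.7). $\square$

Let $\mu_k$ give weight $p_{k,j}$ to $x_j$, where $p_{k,1}=(1-\omega)^{k-1}$ and $p_{k,j}=\omega(1-\omega)^{k-j}$ for $2\le j\le k$. Put
$$q_k:=Q_{\mu_k}(x_k),\qquad\Lambda_1:=\Phi(x_1)+\frac{L_h^2}{2S},\qquad\Lambda_{k+1}:=(1-\omega)\Lambda_k+\omega\mathcal L_k(x_{k+1}).$$
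A single AL value can underestimate $\Phi$ by an amount of order $1/\sigma$. The next lemma shows that, after averaging, the error is governed by $S$ instead. It is the only place where the dual update is used.

**Lemma 3.3.** For every $k$, we have $\Lambda_k\ge\Phi(\mu_k)-\delta$.

*Proof.* Fix $k$. Let $\bar a=\sum_jp_{k,j}\mathcal A(x_j)$, choose $\bar w\in\partial h(\bar a)$, and set
$$\underline\Phi(x):=f(x)+h(\bar a)+\langle\bar w,\mathcal A(x)-\bar a\rangle.$$
Then $\underline\Phi\le\Phi$ and $\sum_jp_{k,j}\underline\Phi(x_j)=\Phi(\mu_k)$.

For $j\ge2$, let $w_j=z_{j-1}+\sigma(\mathcal A(x_j)-y_j)$, which lies in $\partial h(y_j)$ by (2.1). Write $b_j=\|w_j-\bar w\|^2$ and $e_j=\|z_j-\bar w\|^2$. Lemma 2.1(ii) at $y=y_j$ gives
$$\begin{aligned}\mathcal L_{j-1}(x_j)&\ge\underline\Phi(x_j)-\delta+\frac{b_j}{2S}+\langle z_{j-1}-\bar w,\mathcal A(x_j)-y_j\rangle+\frac\sigma2\|\mathcal A(x_j)-y_j\|^2\\&=\underline\Phi(x_j)-\delta+\frac{e_{j-1}}{2S}+\Big(\frac1{2S}+\frac1{2\sigma}\Big)(b_j-e_{j-1}).\end{aligned}$$

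The dual update reads $z_j=(1-\beta/\sigma)z_{j-1}+(\beta/\sigma)w_j$. Convexity of the squared norm therefore gives $b_j-e_{j-1}\ge(\sigma/\beta)(e_j-e_{j-1})$. Let $c=(\sigma+S)/(2\beta S)$. By (3.6), $\omega c\le1/(2S)$, so
$$\mathcal L_{j-1}(x_j)\ge\underline\Phi(x_j)-\delta+c\big(e_j-(1-\omega)e_{j-1}\big).$$

Multiply by $p_{k,j}$ and sum over $2\le j\le k$. Since $z_1=0$, the last terms telescope to
$$\omega c\,(e_k-p_{k,1}e_1)\ge-p_{k,1}L_h^2/(2S).$$
Adding $p_{k,1}\Lambda_1$ proves the claim. $\square$

With $v_k:=P_{x_k}(\bar\mu_k-x_k)$, Lemma 3.3 and (3.3) yield
$$\Lambda_k\ge\ell_{x_k}(v_k)-\tfrac\rho4q_k-\delta,\qquad\|v_k\|^2\le q_k.\tag{3.10}$$
We now show that $q_k$ is small on average and that it controls stationarity.

**Lemma 3.4.** For every $K\ge1$, we have $\rho\sum_{k=1}^Kq_k\le2\Delta/\omega+2K\delta$.

*Proof.* Let $V_k=\Lambda_k+\rho(1+\omega)q_k$. Since $q_{k+1}=(1-\omega)Q_{\mu_k}(x_{k+1})$, we have $Q_{\mu_k}(x_{k+1})\ge(1+\omega)q_{k+1}$. Lemma 3.3 and (3.7) with $\mu=\mu_k$ give
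$$\Lambda_{k+1}-\Lambda_k=\omega\big(\mathcal L_k(x_{k+1})-\Lambda_k\big)\le\omega\delta+\rho(1+\tfrac\omega2)q_k-\rho(1+\omega)q_{k+1}.$$
Thus $V_{k+1}\le V_k+\omega\delta-\frac12\rho\omega q_k$. By (3.10) and (3.4), $\Lambda_k\ge\Phi^*-\frac34\rho q_k-\delta$, so $V_k\ge\Phi^*-\delta$. Sum over $k$ and use $V_1-\Phi^*+\delta\le\Delta$, which follows from Lemma 2.1(i). $\square$

**Lemma 3.5.** For every $k$,
$$G(x_k)^2\le48\rho\alpha_1^2\big(11\alpha_1^2\rho q_k+\delta+(1-\omega)^{k-1}\Delta\big).$$

*Proof.* Fix $u\in\mathcal M$ and put $D_k=\|x_k-u\|^2$. Let $a=3\rho/(2(1-\omega))\le2\rho$ and $b=a-\rho/2$. These constants satisfy $(1-\omega)b=\rho(1+\omega/2)$ and $a\omega+\rho=b$. We claim that
$$\Lambda_k-\Phi(u)\le(1-\omega)^{k-1}\Delta+aQ_{\mu_k}(u)-bD_k.$$
This is clear for $k=1$. For the induction step, multiply by $1-\omega$, add (3.7) for the point mass at $u$, and use $Q_{\mu_{k+1}}(u)=(1-\omega)Q_{\mu_k}(u)+\omega D_{k+1}$.

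Since $Q_{\mu_k}(u)\le2q_k+2D_k$, the claim implies
$$\Lambda_k\le\Phi(u)+(1-\omega)^{k-1}\Delta+4\rho q_k+\tfrac52\rho\|x_k-u\|^2\qquad(u\in\mathcal M).$$
Take $u=\mathrm R_{x_k}(d)$, where $d=d_\lambda(x_k)$ and $\lambda=1/(12\rho\alpha_1^2)$. By (3.4),
$$\Lambda_k\le\ell_{x_k}(d)+(1-\omega)^{k-1}\Delta+4\rho q_k+3\rho\alpha_1^2\|d\|^2.$$
On the other hand, (3.10) and (3.1) give
$$\Lambda_k\ge\ell_{x_k}(d)+6\rho\alpha_1^2(\|d\|^2-q_k)-\tfrac\rho4q_k-\delta.$$
Hence $3\rho\alpha_1^2\|d\|^2\le11\alpha_1^2\rho q_k+\delta+(1-\omega)^{k-1}\Delta$. Now apply (3.2). $\square$

The number $q_k$ can be computed from running averages of $x_j$ and $\|x_j\|^2$. The output in the following theorem therefore costs no additional oracle calls.

**Theorem 3.1.** Suppose that Assumption 3.1 and (3.5) hold. Let $K$ be even, and let $k^*$ minimize $q_k$ over $K/2<k\le K$. Then
$$G(x_{k^*})^2\le2208\,\alpha_1^4\left(\frac\Delta{2\zeta mK}+\rho\,\delta_h\Big(\frac\beta{8\rho m\zeta}\Big)\right).$$

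*Proof.* Lemma 3.4 gives $\rho q_{k^*}\le4\Delta/(\omega K)+4\delta$. Also $(1-\omega)^{k^*-1}\le(1-\omega)^{K/2}\le2/(\omega K)$. Insert both bounds into Lemma 3.5 and use $\omega\ge2\rho m\zeta$. $\square$

**Corollary 3.1.** Suppose that Assumption 3.1 and (2.2) hold. Fix $\theta\in[0,1]$ and $c_0\in(0,1]$. For $\varepsilon\in(0,1]$, take
$$\sigma=\varepsilon^{-2\kappa/(1+\theta)},\qquad m\ge1,\qquad c_0m\sigma^\theta\le\beta\le\sigma,\qquad\zeta=c/\sigma,$$
where $c>0$ is sufficiently small and independent of $\varepsilon$. Then Algorithm 1 finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-2-2\kappa/(1+\theta)})$ oracle calls. In particular, the classical stepsize $\beta=\sigma$ with any fixed $m$ gives $\mathcal O(\varepsilon^{-(3+\nu)/(1+\nu)})$.

*Proof.* Define $\eta$ by $2208\alpha_1^4\rho H\eta^2=\varepsilon^2/2$. We have $\sigma\ge1$ and $S\ge c_0\varepsilon^{-2\kappa}/(8\rho c)$. For small $c$, condition (3.5) holds and $S\ge2H\eta^{-2\kappa}$. By Lemma 2.1(i), the second term in Theorem 3.1 contributes at most $\varepsilon^2/2$.

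Since $S\ge2$, the number $\Delta$ is bounded independently of $\varepsilon$. The first term therefore contributes at most $\varepsilon^2/2$ for some even $K$ with $mK=\mathcal O(\sigma\varepsilon^{-2}+m)$. Finally, $m\le\sigma/c_0$, and each RGD step or dual update uses $\mathcal O(1)$ oracle calls. $\square$

For comparison, one can run RGD on the first subproblem alone, with $\sigma=C\varepsilon^{-1-\kappa}$ and $\zeta=1/(2(\sigma\rho_{\mathcal A}^2+\rho))$. Since $\Phi-L_h^2/(2\sigma)\le\mathcal L_1\le\Phi$, inequality (3.8) yields a point with $r_1\le\varepsilon/2$ and $r_2\le L_h/\sigma$ within $\mathcal O(\sigma\varepsilon^{-2})$ steps. Because $(1+\kappa)(1+\nu)=2$, Proposition 3.1 shows that this point is $\varepsilon$-stationary for large $C$. Thus $\mathcal O(\varepsilon^{-3-\kappa})$ is attainable under any dual rule.

## 4 Lower Bounds

We first show that no deterministic algorithm improves on the order obtained with the classical stepsize. We then show that the loss caused by damping is unavoidable. In both constructions, $\mathcal M$ is a Euclidean space, $\mathrm R_x(v)=x+v$, the map $\mathcal A$ is linear, and $x_1=0$.

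We call a family of instances *uniform* if $\Phi(x_1)-\Phi^*$ and the constants in Assumption 3.1 and (2.2) are bounded independently of $\varepsilon$. Let $\chi$ be the Huber function, defined by $\chi(0)=0$ and $\chi'(t)=\max\{-1,\min\{t,1\}\}$.

### 4.1 Deterministic Algorithms

The construction combines the chain and resisting oracle of Carmon et al. [4], the stretching of a chain along paths used by Sun and Hong [14], and the odd-even splitting of Woodworth and Srebro [15].

Divide $X\in\mathbb R^{3nT}$ into $T$ consecutive blocks of length $3n$. Let $a_j$ and $b_j$ be $n^{-1/2}$ times the sums of the first $n$ and the last $n$ entries of block $j$, and put $b_0=1$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. With $\Gamma(t)=\pi/2+\arctan t$, define
$$f_0(X)=\sum_{j=1}^T\big[\Psi(-b_{j-1})\Gamma(-a_j)-\Psi(b_{j-1})\Gamma(a_j)\big].$$
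Let $E$ be the set of indices $i$ for which $i$ and $i+1$ lie in the same block. Put $h_0(Y,Y')=\chi(n\,r(Y,Y'))$, where
$$r(Y,Y')^2=\sum_{i\in E\text{ odd}}(Y_i-Y_{i+1})^2+\sum_{i\in E\text{ even}}(Y'_i-Y'_{i+1})^2.$$

**Lemma 4.1.** For the instance $f_0(X)+h_0(X,X)$, every $X$ with $a_T=0$ satisfies $G(X)>1/12$.

*Proof.* Let $\phi(X)=h_0(X,X)$ and $d=d_1(X)$, so that
$$\nabla f_0(X)+\nabla\phi(X+d)+d=0.\tag{4.1}$$
Suppose that $\|d\|\le1/12$. Write $X^\perp$ for the component of $X$ orthogonal to the blockwise constant vectors.

The gradient of $\phi$ is orthogonal to the blockwise constant vectors, and all partial derivatives of $f_0$ with respect to $a_j$ and $b_j$ are nonpositive. Projecting (4.1) onto the blockwise constant vectors therefore gives
$$\|\nabla f_0(X)\|^2\le\sum_j(\partial_{a_j}f_0+\partial_{b_j}f_0)^2\le3\|d\|^2.\tag{4.2}$$
By (4.1), $\|\nabla\phi(X+d)\|\le3\|d\|$.

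The difference operator of a path with $3n$ vertices has smallest nonzero singular value $2\sin(\pi/(6n))\ge1/n$. For any $W$, the number $R=n\,r(W,W)$ thus satisfies $R\ge\|W^\perp\|$. Since $\langle\nabla\phi(W),W^\perp\rangle=\chi'(R)R$, it follows that $\|\nabla\phi(W)\|\ge\min\{\|W^\perp\|,1\}$. Taking $W=X+d$ gives $\|X^\perp\|\le4\|d\|\le1/3$. Hence $|a_j-b_j|\le\sqrt2/3<1/2$ for all $j\ge1$.

Let $j$ be the first index with $|a_j|<1$. Then $|b_{j-1}|\ge1/2$, so $|\partial_{a_j}f_0|\ge1/2$. This contradicts (4.2). $\square$

**Theorem 4.1.** For each $\nu\in[0,1]$, there is a uniform family of instances on which every deterministic algorithm needs $\Omega(\varepsilon^{-2-\kappa})$ oracle calls, in the worst case, to output an $\varepsilon$-stationary point.

*Proof.* Let $\eta=12\varepsilon\le1/2$, $n=\lfloor\eta^{-\kappa}\rfloor$, and $T=\lceil\eta^{-2}\rceil$. For $U\in\mathbb R^{6nT\times3nT}$ with orthonormal columns, set
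$$f(x)=\eta^2f_0(U^\top x/\eta),\qquad\mathcal A(x)=(x,x),\qquad h(y,y')=\eta^2h_0(U^\top y/\eta,U^\top y'/\eta).$$
The Hessian of $f_0$ is bounded by an absolute constant, $\|\nabla f_0\|=\mathcal O(\sqrt T)$, and $|f_0|=\mathcal O(T)$. Also $h\ge0=h(0)$. Thus $L_f$, $\rho_f$, and $\Phi(0)-\Phi^*$ are bounded.

The differences in each sum defining $r$ involve disjoint pairs of coordinates. Hence $r=\sqrt2\|\Pi(\cdot)\|$ for an orthogonal projection $\Pi$. It follows that $\nabla h$ is $2n^2$-Lipschitz and bounded by $\sqrt2n\eta\le\sqrt2$. So (2.2) holds with $H=(2n^2)^\nu(2\sqrt2n\eta)^{1-\nu}\le3$, and the family is uniform.

Let $i_1<\dots<i_{nT}$ list the indices in the middle thirds of the blocks. Let $\mathcal V_q$ be the span of the first $i_q$ coordinate vectors, with $\mathcal V_0=\{0\}$. If $q<nT$ and $X,Y,Y'\in\mathcal V_q$, then
$$\nabla f_0(X)\in\mathcal V_{q+1},\qquad\operatorname{prox}_{\lambda h_0}(Y,Y')\in\mathcal V_{q+1}\times\mathcal V_{q+1}.\tag{4.3}$$
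The first inclusion follows from $\Psi(0)=\Psi'(0)=0$. The second holds because the proximal mapping subtracts a multiple of $\Pi(Y,Y')$, and $\Pi$ couples only adjacent coordinates.

We now choose $U$ while the algorithm runs. On receiving query number $q+1$, fix the remaining columns up to index $i_{q+1}$. Whenever a column is fixed, choose it orthogonal to the earlier columns and to all vectors $x,y,y'$ queried so far. For at most $nT$ queries, the dimension $6nT$ leaves enough room.

For every completion of $U$ under this rule, $U^\top$ maps the vectors of query $q+1$ into $\mathcal V_q$. The mapping $\operatorname{prox}_{\lambda h}$ leaves components orthogonal to the range of $U$ unchanged. By (4.3), the oracle's answer therefore depends only on the columns already fixed.

Treat the output $x$ as one further query. After at most $n(T-1)$ calls, we have $U^\top x\in\mathcal V_{n(T-1)}$, so its last block is zero. The step $d_1(x)$ equals $\eta U$ times the step of the unscaled instance at $U^\top x/\eta$. Lemma 4.1 now gives $G(x)>\eta/12=\varepsilon$. Since $n(T-1)=\Omega(\varepsilon^{-2-\kappa})$, the proof is complete. $\square$

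### 4.2 Damped or Infrequent Dual Updates

We now allow all parameters of Algorithm 1 to be chosen adaptively, subject to
$$\sigma_1\le\sigma_2\le\cdots,\qquad0<\zeta_{k,t}\le\min\{1/20,\ C/\sigma_k\},\tag{4.4}$$
where $C$ is fixed. This is the order of stepsize analyzed in [17]. The hard instance is a winding valley in the plane. Unless the penalty is large, the multiplier must reverse at every bend.

Fix $Z\ge0$. Let $\eta=21\varepsilon\le1/2$, $s=\eta^\kappa$, and $J=\lceil\eta^{-2}\rceil$. Write points of $\mathbb R^2$ as $x=\eta(u,v)$, and define
$$F(u,v)=\chi(u-4\pi J-2)+\chi(v-6\sin u)+5\chi(\max\{|v|-7,0\}),$$
$$\mathcal A(x)=s\eta v,\qquad h(y)=2\eta^2\chi\Big(\frac y{s\eta}\Big)+(Z+1)y,\qquad f(x)=\eta^2F(u,v)-h(\mathcal A(x)).$$

Then $\Phi=\eta^2F\ge0$ has compact level sets, and $\Phi(0)\le8\pi+2$. The gradient of $f$ is bounded and Lipschitz, uniformly in $\varepsilon$. We may take $\rho_{\mathcal A}=1$ and $L_h=Z+3$. (To make $\|\nabla\mathcal A\|$ exactly $1$, append to $x$ and $\mathcal A(x)$ a common coordinate on which $f$ and $h$ do not depend.) Since $|\chi'(t)-\chi'(t')|\le2|t-t'|^\nu$, condition (2.2) holds with $H=4\eta^{1-\nu}s^{-1-\nu}=4$. The family is therefore uniform.

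Let $N$ be the number of RGD steps taken until some inner or outer iterate is $\varepsilon$-stationary.

**Lemma 4.2.** Suppose that (4.4) holds and $N<\infty$. Then these $N$ steps reach an outer iteration $\bar k$, with penalty $\bar\sigma$, such that:

(a) $N\ge2\pi J\bar\sigma/(7C)$;

(b) either $\bar\sigma>1/(4s^2)$ or $\sum_{k<\bar k}\beta_k\ge(J-1)/(10s^2)$;

(c) if $|z_k|\le Z$ for all $k$, then $\bar\sigma\ge1/(2s\eta)$.

*Proof.* We first locate the $\varepsilon$-stationary points. Put $p=\chi'(v-6\sin u)$ and suppose that $u\le4\pi J+1$. Then $\partial_uF=-1-6p\cos u$. If $|v|\le7$, then $\partial_vF=p$, so $\partial_uF+6\cos u\,\partial_vF=-1$. If $|v|>7$, then $|\partial_vF|\ge1$. In both cases $\|\nabla F\|>1/7$. Writing $d_1(x)=\eta D$, we have
$$\nabla F+\big(0,\ 2\chi'(v+D_2)-2\chi'(v)\big)+D=0.$$
Thus $3\|D\|>1/7$ and $G(x)>\varepsilon$. The algorithm must therefore reach $u>4\pi J+1$.

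Next we rescale the iteration. For the current $x$, $z$, and $\sigma$, let
$$\xi=s(z-Z-1)/\eta,\qquad\hat v=\operatorname{prox}_{h/\sigma}(\mathcal A(x)+z/\sigma)/(s\eta).$$
Equation (2.1) becomes
$$2\chi'(\hat v)=\xi+\sigma s^2(v-\hat v),\tag{4.5}$$
and an RGD step reads
$$u^+=u-\zeta\,\partial_uF,\qquad v^+=v-\zeta\big(\partial_vF+2\chi'(\hat v)-2\chi'(v)\big).\tag{4.6}$$
Hence $|u^+-u|\le7\zeta<\pi/6$ and $|v^+-v|\le10\zeta\le1/2$. When $|v|\ge8$, the last term of $F$ ensures that $|v^+|\le|v|$. So $|v|\le9$ throughout.

Let $\bar k$ be the outer iteration containing the first step that takes $u$ above $2\pi J$. Starting with that step, $u$ must gain more than $2\pi J$, and each step contributes at most $7C/\bar\sigma$. This proves (a).

For $i=0,\dots,2J-1$, consider the first step that takes $u$ above $i\pi+\pi/3$. It starts at some $u\in(i\pi+\pi/6,\ i\pi+\pi/3]$ with $1+6p\cos u>0$. For even $i$, both $\cos u$ and $\sin u$ are at least $1/2$, so $p>-1/3$ and $v>2$. For odd $i$, the same argument gives $v<-2$. Thus $v$ makes $J$ downward passages across $[-2,2]$, separated by $J-1$ upward passages, all with $\sigma\le\bar\sigma$.

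Each downward passage contains a step with $v\in[1,2]$ and $v^+<v$. At that step, (4.6) gives $2\chi'(\hat v)>2-p\ge1$. Therefore $\hat v>0$, and (4.5) yields
$$\xi>1-2\bar\sigma s^2.\tag{4.7}$$
Symmetrically, each upward passage contains a step with $\xi<-1+2\bar\sigma s^2$. If $|z_k|\le Z$ for all $k$, then $\xi\le-s/\eta$ always, and (4.7) proves (c).

Finally, a dual update reads $\xi^+=\xi+\beta s^2(v-\hat v)$. We claim that
$$\chi'(\xi^+)-\chi'(\xi)\le10\beta s^2.\tag{4.8}$$
If the left side is positive, then $v>\hat v$ and $\xi^+>-1$. Since $\beta\le\sigma$, equation (4.5) gives $2\chi'(\hat v)\ge\xi^+>-1$. Hence $v-\hat v\le10$, which proves (4.8).

If $\bar\sigma s^2\le1/4$, then $\chi'(\xi)$ rises from below $-1/2$ to above $1/2$ at least $J-1$ times, using only dual updates with $k<\bar k$. Summing (4.8) over these rises proves (b). $\square$

**Theorem 4.2.** Fix $\nu\in[0,1]$, and run Algorithm 1 on the above instances subject to (4.4). As $\varepsilon\to0$:

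(i) if $\beta_k\le m_k\sigma_k^\theta$ for all $k$, where $\theta\in[0,1]$, then $N=\Omega(\varepsilon^{-2-2\kappa/(1+\theta)})$;

(ii) if $\sigma_{k+1}\ge b\sigma_k$ for a fixed $b>1$, then $N=\Omega(\varepsilon^{-2-2\kappa})$, whatever the inner stopping rule;

(iii) if the dual rule keeps $|z_k|\le Z$, then $N=\Omega(\varepsilon^{-3-\kappa})$.

*Proof.* We may assume $N<\infty$ and apply Lemma 4.2. If $\bar\sigma>1/(4s^2)$, then (a) gives $N=\Omega(Js^{-2})=\Omega(\varepsilon^{-2-2\kappa})$, which implies the bounds in (i) and (ii). So suppose that the second alternative in (b) holds.

In case (i), it gives $N\bar\sigma^\theta\ge(J-1)/(10s^2)$. By (a), $\bar\sigma=\mathcal O(N/J)$. Hence $N^{1+\theta}=\Omega(J^{1+\theta}s^{-2})$, as required.

In case (ii), $\sum_{k<\bar k}\beta_k\le\bar\sigma/(b-1)$. Thus $\bar\sigma=\Omega(s^{-2})$, and (a) applies again.

Part (iii) follows directly from (a) and (c). $\square$

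Part (ii) covers the schedule of [17], and part (iii) covers ManIAL and the pure penalty method. Together with Corollary 3.1, part (i) shows that the relevant quantity is the dual stepsize *per RGD step*. A classical update every $\sigma^{1-\theta}$ steps has the same order of complexity as an update of size $\sigma^\theta$ after every step. For $\nu<1$, only $\theta=1$ is optimal.

For $\nu>0$, there is also a separation in terms of $\varepsilon$-KKT points. Take the above instances with $\nu=1$. They satisfy (2.2) for every exponent in $[0,1]$, and their $\varepsilon$-KKT points are $3\varepsilon$-stationary by Proposition 3.1. By part (iii), confined multipliers then require $\Omega(\varepsilon^{-3})$ steps. In contrast, Corollary 3.1 and Proposition 3.1 give $\mathcal O(\varepsilon^{-(3+\nu)/(1+\nu)})$ for the classical stepsize.

## 5 Concluding Remarks

We determined the oracle complexity of the RiAL method as a function of its dual stepsize and the Hölder regularity of $h$. The classical update, applied after a fixed number of RGD steps, is optimal among deterministic algorithms for every $\nu\in[0,1]$. Confining the multipliers to a ball chosen independently of $h$ costs exactly one power of $1/\varepsilon$.

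These results support the preference for the classical stepsize expressed in [17], but they do not analyze the implementation tested there. That implementation uses geometric penalties and Barzilai–Borwein steps with a line search, and Theorem 4.2 does not cover stepsizes that violate (4.4). For $\nu=0$, our separation concerns $\varepsilon$-stationary points, and we claim none for $\varepsilon$-KKT points. We also leave open whether the uniform constants in Assumption 3.1 can be replaced by a level set condition, and whether Theorem 4.1 extends to randomized algorithms.
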